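# Complete Parameterization of Norm-Bounded Nonlinear Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

NB-LoRA (Wang, Dvijotham and Manchester, 2025) maps free variables smoothly onto all linear adapters with prescribed singular-value bounds. We determine how far this can be done for nonlinear adapters $U\phi(Vx+b)$, with the bounds imposed on the Jacobian. Our main tool is an Eckart–Young theorem for such layers. If the Jacobian is within Frobenius distance $\tau$ of rank $k$ at every activation pattern, then deleting $O(k)$ *fixed* input and output directions leaves Frobenius norm $O(\tau)$ at every pattern, with universal constants. This leads to an explicit smooth parameterization whose loss does not depend on the width or the dimensions. We then prove a classification, assuming $\mathrm{NP}\ne\mathrm{coNP}$. An efficient parameterization that is complete up to a constant factor exists for the bounds $\sigma_j\le j^{-\alpha}$ exactly when $\alpha=0$ or $\alpha>1/2$. For the Schatten $p$-norm, it exists exactly when $p\le2$ or $p=\infty$. The optimal factors for the Frobenius and spectral norms are $\sqrt{\pi/2}$ and $\pi/2$.

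## 1 Introduction

A pretrained model is often fine-tuned by attaching a small trainable module to a frozen weight $W_p\in\mathbb R^{m\times n}$. The module may be a low-rank matrix (Hu et al., 2022) or a bottleneck network (Houlsby et al., 2019). Both fit the form

$$y=W_px+f(x),\qquad f(x)=U\phi(Vx+b),\tag{1}$$

where $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{r\times n}$ and $r\le\min(m,n)$. The activation $\phi$ acts entrywise and has slope in $[0,1]$. The singular values of $\partial f/\partial x$ measure how strongly, and in how many directions, the module changes the layer.

Wang, Dvijotham and Manchester (2025), henceforth WDM, showed how to control every singular value when $f$ is linear. Their parameterization is *complete*: it reaches every matrix that obeys the bounds. They also gave a nonlinear version that obeys the bounds, without a completeness claim. That case is harder because one pair of weights produces $2^r$ Jacobians, each with its own singular vectors.

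We ask when nonlinear adapters have a complete parameterization. Our contributions are the following.

- We prove that if all Jacobians of an adapter are nearly low rank, then one pair of small subspaces accounts for all of them (Theorem 4.2). The theorem holds for signed sums of arbitrary matrices, where its limiting constant is sharp.
- We construct a smooth parameterization, NB-Adapter, for any positive singular-value bounds. It is complete up to universal constants and an averaging of the tail of the bounds (Theorem 4.4).
- We classify the Schatten norms and power-law bounds that admit an efficient parameterization with constant loss, and find the optimal loss for the Frobenius and spectral norms (Theorem 5.2). Only the lower bounds use a complexity assumption.

## 2 Related Work

The sandwich layer (Wang and Manchester, 2023) is complete relative to the LipSDP certificate (Fazlyab et al., 2019). For one hidden layer and a scalar output, that certificate is within $\sqrt{\pi/2}$ of the worst activation pattern (Wang, Prakriya and Jha, 2022). In frame theory, Tselishchev (2025) showed that diagonal rescaling certifies the spectral norm of signed rank-one sums up to a constant. Murari, Furuya and Schönlieb (2026) proved universality of vector-valued 1-Lipschitz networks of unrestricted size. These results concern the largest singular value only.

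Theorem 4.2 has two ancestors. Flanders (1962) showed that a linear space of matrices of rank at most $k$ vanishes after $k$ input and $k$ output directions are deleted. Factorization theory gives analytic statements for functions (Maurey, 1974) and for Schatten norms and quasi-norms (Pisier, 1978; Haagerup, 1985; Lust-Piquard, 1992; Pisier and Ricard, 2017). Our hypothesis allows error and places no bound on the $k$ largest singular values. We know of no earlier result with universal constants under it. The proof combines a log-determinant potential, as in operator scaling (Gurvits, 2004), with the Gaussian argument behind the little Grothendieck inequality. Our treatment of $1\le p<2$ adapts the known noncommutative Grothendieck argument.

For lower bounds we use a theorem of Briët, Regev and Saket (2017). We also use the sign-forcing gadget and tensor amplification of Bhaskara and Vijayaraghavan (2011). The additional steps are a simulation of diagonal matrices by independent neurons and a separation of scales at $\alpha=1/2$.

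## 3 Motivating Analysis of Nonlinear NB-LoRA

**Analysis of the Existing Layer.** WDM's nonlinear layer is $2B^\top D_1\phi(D_2Ax)$, where $AA^\top+BB^\top=I$ and the diagonal matrices satisfy $0\preceq D_1D_2\preceq S=\operatorname{diag}(s)$. Enlarge this class by allowing $AA^\top+BB^\top\preceq I$, and consider

$$f(x)=\frac{e_1}{\sqrt r}\sum_{i=1}^r\phi(x_i).$$

Every Jacobian of $f$ has rank at most one, and all its Schatten norms are at most one. To reproduce these neurons, row $i$ of $B$ must be $\beta_ie_1^\top$, with $\sum_i\beta_i^2\le1$ and $2s_i|\beta_i|\ge r^{-1/2}$. Hence $\sum_i s_i^{-2}\le4r$, and the power-mean inequality gives $\|S\|_{S_p}\ge r^{1/p}/2$. For the nuclear norm, the loss is proportional to the width.

**Analysis of Pointwise Low Rank.** In that example one fixed output direction explains the low rank. General maps have no such structure. If the centers $c_i$ are far apart, the Jacobian of $\sum_i e_i(1-|x-c_i|)_+$ has rank at most one, yet it takes every value $e_iv^\top$ with $|v|=1$. We will show that an adapter cannot behave in this way, even approximately.

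## 4 NB-Adapter

### 4.1 Preliminaries and Problem Formulation

Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|_{S_p}$ for their $p$-norm. The Frobenius distance from $J$ to the matrices of rank at most $k$ is

$$\tau_k(J)=\Big(\sum_{j>k}\sigma_j(J)^2\Big)^{1/2}.$$

For $S=\operatorname{diag}(s_1,\dots,s_r)$ with $s_1\ge\dots\ge s_r>0$, let $\mathbb W_S$ be the set of matrices of rank at most $r$ with $\sigma_j\le s_j$ for all $j\le r$.

A *pattern* is a diagonal matrix $D$ with entries in $\{0,1\}$. If $\phi$ is ReLU and $V$ has full row rank, which is the generic case, the Jacobians of (1) are exactly the matrices $UDV$ over all patterns. For any $\phi$ with slope in $[0,1]$, they have this form with diagonal $0\preceq D\preceq I$. The guarantees of all our constructions hold on this larger set.

Let $g$ be a Schatten norm or the gauge $g_S(J)=\max_{j\le r}\sigma_j(J)/s_j$, and put

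$$N_g(U,V)=\max_{\text{patterns }D}g(UDV).$$

**Definition 4.1.** A smooth map from a Euclidean space to pairs $(U,V)$ is *$\kappa$-complete for $g$* if its image contains $\{N_g\le1\}$ and is contained in $\{N_g\le\kappa\}$.

After dividing $U$ by $\kappa$, such a map enforces the constraint exactly and reaches every adapter that satisfies it with a factor $\kappa$ to spare.

Let $u_i$ be the columns of $U$ and $v_i^\top$ the rows of $V$. It is convenient to replace patterns by signs:

$$M_0=\tfrac12UV,\qquad M_i=\tfrac12u_iv_i^\top,\qquad J_\xi=\sum_{i=0}^r\xi_iM_i,\quad \xi\in\{\pm1\}^{r+1}.\tag{2}$$

The matrices $J_\xi$ are exactly the matrices $\pm UDV$ with $D$ a pattern. Throughout, $\gamma=\sqrt{2/\pi}$.

### 4.2 An Eckart–Young Theorem for Adapters

**Theorem 4.2.** *Let $M_0,\dots,M_r$ be arbitrary real $m\times n$ matrices and $J_\xi=\sum_i\xi_iM_i$. Suppose that $\tau_k(J_\xi)\le\tau$ for every sign vector $\xi$. For each $0<\epsilon<\gamma$ there are orthogonal projections $\Pi,\Pi'$, with kernels of dimension at most $3k/\epsilon^4$, such that*

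$$\|\Pi J_\xi\Pi'\|_F\le\frac{\tau}{\gamma-\epsilon}\qquad\text{for every }\xi.$$

*The limiting constant $1/\gamma=\sqrt{\pi/2}$ cannot be lowered, even if the kernel dimensions may be any function of $k$.*

With $\epsilon=1/2$, the kernels have dimension at most $48k$ and the error is at most $4\tau$. Conversely, projections with $d$-dimensional kernels give $\tau_{2d}(J)\le\|\Pi J\Pi'\|_F$. Fixed subspaces therefore characterize uniform approximate low rank, up to constants.

**Remark 4.3.** For the adapter (1), the theorem gives

$$f(x)=(I-\Pi)f(x)+\Pi f\big((I-\Pi')x\big)+e(x),\qquad |e(x)|\le4\tau|x|.$$

Indeed, $e(x)=\Pi UDV\Pi'x$ for some diagonal $0\preceq D\preceq I$. The first term writes to $O(k)$ directions, and the second reads from $O(k)$ directions.

### 4.3 NB-Adapter Parameterization

We make the subspaces of Theorem 4.2 trainable. As in WDM, matrices with orthonormal columns are produced by

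$$\operatorname{Cayley}\begin{bmatrix}X\\Y\end{bmatrix}=\begin{bmatrix}I-Z\\-2Y\end{bmatrix}(I+Z)^{-1},\qquad Z=X-X^\top+Y^\top Y,$$

where $X$ is square. Let $O_1\in\mathbb R^{m\times r}$ and $O_2\in\mathbb R^{n\times r}$ be Cayley transforms of free matrices, and let $\tilde U,\tilde V\in\mathbb R^{r\times r}$ be free.

The construction takes a number $0<\eta<1$ and positive semidefinite quadratic forms $\mathcal Q_1,\dots,\mathcal Q_L$ on $\mathbb R^{r\times r}$, which may depend smoothly on further free variables. Form $M_0,\dots,M_r$ from $(\tilde U,\tilde V)$ by (2), and let $\Gamma_l$ be their Gram matrix under $\mathcal Q_l$. For a free $z_l\in\mathbb R^{r+1}$, let $\Lambda_l$ be the diagonal matrix of trace one with entries proportional to $1+z_{l,i}^2$. With $q=\lceil\eta^{-1}\log(2L(r+1))\rceil$, set

$$T=\sum_{l=1}^L\operatorname{Tr}\big[(\Lambda_l^{-1}\Gamma_l)^q\big],\qquad U=\frac{O_1\tilde U}{(1+T)^{1/(2q)}},\qquad V=\tilde VO_2^\top.\tag{3}$$

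Since $T\ge0$, this map is smooth.

To impose the bounds $S$, take $\eta=1/10$ and one form for each $k\in\{0,1,2,4,\dots\}$ with $48k\le r$:

$$\mathcal Q_k(J)=\frac{\|(I-E_kE_k^\top)\,J\,(I-F_kF_k^\top)\|_F^2}{36\,\tau_k(S)^2}.\tag{4}$$

Here $E_k,F_k\in\mathbb R^{r\times48k}$ are Cayley transforms of free matrices. We call (3) with the forms (4) *NB-Adapter*.

**Theorem 4.4.** *NB-Adapter reaches every $(U,V)$ for which $UDV\in\mathbb W_S$ at all patterns. Each of its outputs satisfies, for all diagonal $0\preceq D\preceq I$ and all $j\le r$,*

$$\sigma_j(UDV)\le9\Big(\frac1j\sum_{i>j/384}s_i^2\Big)^{1/2}.\tag{5}$$

*In particular, for $s_j=j^{-\alpha}$ with $\alpha>1/2$, it is $C_\alpha$-complete for $g_S$, with $C_\alpha$ independent of $m,n,r$.*

**Computational Cost.** NB-Adapter has $(m+n)r+O(r^2)$ free variables. The scalar $T$ involves $O(\log r)$ matrices of order $r+1$ and does not depend on the input $x$. After training, the module is an ordinary adapter (1).

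## 5 Which Bounds Can Be Parameterized?

The tail average in (5) is much larger than $s_j$ when the bounds decay slowly. We now show that the threshold $\alpha=1/2$ applies to every efficient method.

**Definition 5.1.** A family of $\kappa$-complete maps, one for each $(m,n,r)$, is *efficient* if there is a polynomial $h=h(m,n)$ such that, for every $\beta\ge2$:

1. each map has at most $h$ variables and can be evaluated at a rational point, to any given number of bits, in polynomial time;
2. it is $\beta^h$-Lipschitz on the ball of radius $\beta$;
3. every pair of norm at most $\beta$ with $N_g\le1$ has a preimage of norm at most $\beta^h$.

The last two conditions ensure that polynomially many bits of precision suffice. Let $\kappa^*(g)$ be the infimum of the constants $\kappa$ achieved by efficient families, with $\inf\emptyset=\infty$.

**Theorem 5.2.** *For fixed rational exponents, $\kappa^*$ is as follows. The upper bounds are unconditional, and the lower bounds assume $\mathrm{NP}\ne\mathrm{coNP}$.*

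| Constraint on the Jacobian | $\kappa^*$ |
|---|---|
| $\sigma_j\le j^{-\alpha}$, $\alpha>1/2$ | finite |
| $\sigma_j\le j^{-\alpha}$, $0<\alpha\le1/2$ | $\infty$ |
| Schatten $p$-norm, $1\le p<2$ | finite |
| Frobenius norm | $\sqrt{\pi/2}$ |
| Schatten $p$-norm, $2<p<\infty$ | $\infty$ |
| Spectral norm, equivalently $\alpha=0$ | $\pi/2$ |

**NB-LoRA vs NB-Adapter.** The spectral bound is achieved by WDM's layer with $S=\kappa I$, once its orthogonality equation is relaxed to an inequality. That layer is therefore optimal for the spectral norm among all efficient parameterizations. For finite $p$ it loses a factor of at least $r^{1/p}/2$, by Section 3. The map (3) reduces this loss to a constant for every finite $p$ at which a constant is possible.

## 6 Conclusion

Approximate low rank of all Jacobians of an adapter is explained by fixed input and output subspaces. This extends the completeness of NB-LoRA to nonlinear adapters, up to constants, for every power-law decay faster than $j^{-1/2}$. Together with the lower bounds, it settles which power laws and Schatten norms can be enforced with constant loss. The constants in (5) are not optimized, and we have not evaluated the parameterization experimentally.

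## A Key Technical Lemmas

**Lemma A.1.** *After changing the signs of some columns, any matrix with $d$ orthonormal columns is the Cayley transform of a matrix of norm $2^{O(d)}$.*

*Proof.* Let $G$ be the top $d\times d$ block and $H$ the rest. The average of $\det(I+G\Sigma)$ over diagonal sign matrices $\Sigma$ is one. We may therefore choose the signs so that $\det(I+G)\ge1$, and then $\|(I+G)^{-1}\|\le2^{d-1}$. WDM's Lemma A.2 gives the preimage $X=Z/2$, $Y=-H(I+Z)/2$, where $Z=(I+G)^{-1}(I-G)$. ∎

Thus every $(U,V)$ equals $(O_1\hat U,\tilde VO_2^\top)$ for Cayley transforms $O_1,O_2$ and an $r\times r$ *core* $(\hat U,\tilde V)$. The outer factors preserve singular values, so it suffices to study cores when analyzing (3).

**Lemma A.2.** *Let $J_\xi=\sum_i\xi_iM_i$. Let $(\xi,Z)$ be a finitely supported random pair consisting of a sign vector and a matrix. Let $G$ be a centered Gaussian matrix with the same second moments as $Z$.*

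*(a) We have $\mathbb E\max_{\xi'}\langle J_{\xi'},G\rangle\ge\gamma\,\mathbb E\langle J_\xi,Z\rangle$.*

*(b) If $\mathbb EZZ^\top\preceq\lambda I$ and $\mathbb EZ^\top Z\preceq\lambda I$, then $\mathbb E(GG^\top)^2\preceq3\lambda\,\mathbb EZZ^\top$, and likewise for the transposes.*

*Proof.* The left side of (a) is

$$\sum_i\mathbb E|\langle M_i,G\rangle|=\gamma\sum_i\big(\mathbb E\langle M_i,Z\rangle^2\big)^{1/2}\ge\gamma\sum_i\mathbb E\,\xi_i\langle M_i,Z\rangle.$$

For (b), write $G=\sum_ag_aZ_a$ with independent standard Gaussians $g_a$. Put $\Sigma=\mathbb EZZ^\top$ and $C_{ab}=Z_aZ_b^\top$. Wick's formula gives

$$\mathbb E(GG^\top)^2=\Sigma^2+\sum_{a,b}C_{ab}C_{ba}+\sum_{a,b}C_{ab}^2.$$

The first two terms are each at most $\lambda\Sigma$. Expanding $\sum_{a,b}(C_{ab}-C_{ba})(C_{ab}-C_{ba})^\top\succeq0$ shows that the third is at most the second. ∎

**Lemma A.3.** *Fix the forms in (3).*

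*(a) The core of every output satisfies $\mathcal Q_l(\hat UD\tilde V)\le1$ for all $l$ and all diagonal $0\preceq D\preceq I$.*

*(b) Every core with $\mathcal Q_l(\hat UD\tilde V)\le\frac2\pi(1-\eta)^2$ for all $l$ and all patterns is reached, with $\|\tilde U\|\le2\|\hat U\|$ and $z_{l,i}^2\le(r+1)/\eta$. For $\eta=1/10$, this threshold exceeds $1/2$.*

*Proof.* In this proof $\Gamma_l$ denotes the Gram matrix of the core. The function $T$ is homogeneous of degree $2q$ in $\tilde U$.

(a) We have $T(\hat U)=T(\tilde U)/(1+T(\tilde U))<1$. The eigenvalues of $\Lambda_l^{-1}\Gamma_l$ are nonnegative, so $\Gamma_l\preceq\Lambda_l$. Therefore $\mathcal Q_l(J_\xi)=\xi^\top\Gamma_l\xi\le1$. Convexity extends this from patterns to all $D$.

(b) The dual form of the $\pi/2$ theorem (Nesterov, 1998) states that each $\Gamma\succeq0$ has a diagonal majorant of trace at most $\frac\pi2\max_\xi\xi^\top\Gamma\xi$. Choose a diagonal $\Delta_l\succeq\Gamma_l$ of trace exactly $(1-\eta)^2$, and set

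$$\Lambda_l=\frac{\Delta_l}{1-\eta}+\frac{\eta}{r+1}I.$$

This matrix has trace one and is obtained from $z_{l,i}^2=(r+1)(\Lambda_l)_{ii}/\eta-1$. Since $\Gamma_l\preceq(1-\eta)\Lambda_l$, we get $T(\hat U)\le L(r+1)(1-\eta)^q\le1/2$. Take $\tilde U=(1-T(\hat U))^{-1/(2q)}\hat U$. ∎

## B Proof of Theorem 4.2

The case $k=0$ is trivial. The case $\tau=0$ follows from $\tau>0$ by compactness of the set of projections. So assume $k\ge1$ and $\tau>0$, and put

$$R_0=\frac\tau{\gamma-\epsilon},\qquad\lambda=\frac{\epsilon^4R_0^2}{3k}.$$

**Part I: choosing the projections.** Minimize

$$\max_\xi\operatorname{Tr}(PJ_\xi QJ_\xi^\top)-\lambda\log\det P-\lambda\log\det Q$$

over $0\prec P\preceq I_m$ and $0\prec Q\preceq I_n$. The objective tends to infinity when $P$ or $Q$ becomes singular, so a minimizer $(P,Q)$ exists. Write

$$\bar J_\xi=P^{1/2}J_\xi Q^{1/2},\qquad R=\max_\xi\|\bar J_\xi\|_F,$$

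and call $\xi$ *active* if it attains this maximum.

For all $0\preceq P'\preceq I$ and $0\preceq Q'\preceq I$, the directional derivative towards $(P',Q')$ is nonnegative:

$$\max_{\xi\text{ active}}\Big[\langle J_\xi QJ_\xi^\top-\lambda P^{-1},P'-P\rangle+\langle J_\xi^\top PJ_\xi-\lambda Q^{-1},Q'-Q\rangle\Big]\ge0.$$

The bracket is affine in $(P',Q')$. By the minimax theorem, there is one distribution on active $\xi$ under which its expectation is nonnegative for all $(P',Q')$.

Put $H=\mathbb EJ_\xi QJ_\xi^\top-\lambda P^{-1}$ and take $Q'=Q$. The choices $P'=P-tzz^\top$, for small $t>0$, show that $H\preceq0$. The choice $P'=I$ gives $\langle H,I-P\rangle\ge0$, and hence $H(I-P)=0$.

The random matrix $Z=\bar J_\xi$ therefore satisfies

$$\mathbb EZZ^\top=\lambda I+P^{1/2}HP^{1/2}\preceq\lambda I.$$

This positive semidefinite matrix has trace $R^2$. It acts as $\lambda I$ on the range of $I-P$, since $P^{1/2}$ preserves that range. Thus $\operatorname{rank}(I-P)\le R^2/\lambda$. In the same way, $\mathbb EZ^\top Z\preceq\lambda I$ and $\operatorname{rank}(I-Q)\le R^2/\lambda$.

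Let $\Pi$ and $\Pi'$ project onto $\ker(I-P)$ and $\ker(I-Q)$. Then $\Pi J_\xi\Pi'=\Pi\bar J_\xi\Pi'$ has Frobenius norm at most $R$ for every $\xi$. Both assertions follow once we show $R\le R_0$.

**Part II: bounding $R$.** Let $G$ be a centered Gaussian matrix with the second moments of $Z$. Apply Lemma A.2 to the matrices $P^{1/2}M_iQ^{1/2}$. It gives

$$\mathbb E\max_\xi\langle\bar J_\xi,G\rangle\ge\gamma R^2,\qquad\mathbb E\|G\|_{S_4}^4\le3\lambda R^2.$$

Also $\mathbb E\|G\|_F^2=R^2$.

Contractions do not increase singular values, so $\tau_k(\bar J_\xi)\le\tau$. Split $\bar J_\xi$ into its rank-$k$ truncation and the remainder. The truncation has $S_{4/3}$-norm at most $k^{1/4}R$. By Hölder's inequality,

$$\langle\bar J_\xi,G\rangle\le k^{1/4}R\,\|G\|_{S_4}+\tau\|G\|_F\qquad\text{for every }\xi.$$

If $R>0$, taking expectations and dividing by $R$ yields

$$\gamma R\le(3k\lambda R^2)^{1/4}+\tau=\epsilon\sqrt{R_0R}+(\gamma-\epsilon)R_0.$$

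For $R>R_0$ the right side is less than $\gamma R$. Hence $R\le R_0$.

**Part III: sharpness.** We use the familiar comparison between dictators and low-influence Boolean functions. Take $M_w=2^{-n}\operatorname{diag}(w)$ for $w\in\{\pm1\}^n$. Then $J_\xi=\operatorname{diag}(c)$, where $c=\mathbb E_w\,\xi_ww$, and $|c|\le1$ by Bessel's inequality.

Let $c'$ be $c$ with its $k$ entries of largest magnitude set to zero, so $\|c'\|_\infty\le k^{-1/2}$. The Berry–Esseen bound in Wasserstein distance gives

$$|c'|^2\le\mathbb E_w|\langle c',w\rangle|\le\gamma|c'|+C\|c'\|_\infty.$$

So the hypothesis holds with $\tau=\gamma+O(k^{-1/2})$, uniformly in $n$.

The choice $\xi_w=w_a$ gives $J_\xi=e_ae_a^\top$. If both kernels have dimension at most $d$, some $a$ has $\|\Pi e_ae_a^\top\Pi'\|_F^2=\Pi_{aa}\Pi'_{aa}\ge1-2d/n$. Let $n\to\infty$ and then $k\to\infty$. ∎

## C Proof of Theorem 4.4

**Part I: completeness.** Suppose a core lies in $\mathbb W_S$ at every pattern. Then $\tau_k(J_\xi)\le\tau_k(S)$ for all $k$ and $\xi$. For each $k$ in (4), apply Theorem 4.2 with $\epsilon=1/2$. Enlarge the kernels to dimension exactly $48k$, which cannot increase the error. By Lemma A.1 they are the ranges of Cayley transforms $E_k,F_k$. Now $\mathcal Q_k(J_\xi)\le16/36<1/2$, and Lemma A.3(b) applies.

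**Part II: the bounds.** Let $J=\hat UD\tilde V$ come from an output. It differs from its compression in (4) by a matrix of rank at most $96k$. Lemma A.3(a) gives $\tau_{96k}(J)\le6\tau_k(S)$.

Given $j\le r$, take the largest level $k$ with $192k\le j$. Then $j-96k\ge j/2$ and $k+1>j/384$, so

$$\frac j2\,\sigma_j(J)^2\le\tau_{96k}(J)^2\le36\sum_{i>j/384}s_i^2.$$

This proves (5). The last assertion follows from $\sum_{i>x}i^{-2\alpha}\le\frac{2\alpha}{2\alpha-1}x^{1-2\alpha}$ for $x>0$. ∎

## D Proof of Theorem 5.2: Constructions

The case $\alpha>1/2$ is Theorem 4.4. For the Frobenius norm and $\kappa>\sqrt{\pi/2}$, apply Lemma A.3 with the single form $\|J\|_F^2/\kappa^2$ and a small fixed $\eta$.

**Schatten norms with $1\le p<2$.** Put $\theta=p/(2-p)$, and let primes on exponents denote conjugates. For $X,Y\succeq0$ with $S_\theta$-norm at most one, define

$$\mathcal LZ=XZ+ZY,\qquad\mathcal Q_{X,Y}(J)=\sup_Z\big[2\langle J,Z\rangle-\langle Z,\mathcal LZ\rangle\big].$$

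For $X,Y\succ0$ this is the quadratic form $\langle J,\mathcal L^{-1}J\rangle$. Writing $J=\mathcal LZ$ and using $1/p=1/(2\theta)+1/2$, Hölder's inequality gives

$$\|J\|_{S_p}\le\|X^{1/2}Z\|_F+\|ZY^{1/2}\|_F\le\sqrt{2\mathcal Q_{X,Y}(J)}.\tag{6}$$

Now suppose $\|J_\xi\|_{S_p}\le1$ for all $\xi$, and let $R^2=\min_{X,Y}\max_\xi\mathcal Q_{X,Y}(J_\xi)$. This minimum is finite and is attained, by lower semicontinuity. Apply the minimax theorem to $(X,Y)$ and finitely supported laws of $(\xi,Z)$, and then optimize the scale of $Z$. We obtain

$$R=\sup\Big\{\mathbb E\langle J_\xi,Z\rangle:\ \|\mathbb EZZ^\top\|_{S_{\theta'}}+\|\mathbb EZ^\top Z\|_{S_{\theta'}}\le1\Big\}.$$

Take any such law, and let $G$ be as in Lemma A.2.

If $p>1$, then $\theta'=p'/2$. The noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) states that

$$\mathbb E\|G\|_{S_{p'}}\le c_{p'}\max\big(\|\mathbb EGG^\top\|_{S_{p'/2}},\|\mathbb EG^\top G\|_{S_{p'/2}}\big)^{1/2}.$$

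Lemma A.2(a) then gives $\gamma R\le c_{p'}$.

If $p=1$, write $G=G_0+G_1$, where $G_0$ is obtained by clipping the singular values at $2$. Since $(\sigma-2)_+\le\sigma^2/8$, Lemma A.2(b) bounds both $\mathbb EG_1G_1^\top$ and $\mathbb EG_1^\top G_1$ by $3I/64$. For the minimizing $X,Y$,

$$\langle J_\xi,G\rangle\le2+R\,\langle G_1,\mathcal LG_1\rangle^{1/2}.$$

Hence $\gamma R\le2+R\sqrt6/8$, so $R\le5$.

In both cases $R\le C_p$. Replace $X$ by $(I+\tilde X\tilde X^\top)/\|I+\tilde X\tilde X^\top\|_{S_\theta}$ with $\tilde X=(rX)^{1/2}$, and do the same for $Y$. The new matrices dominate $X/2$ and $Y/2$, so the form at most doubles. Now let $\tilde X,\tilde Y$ be free, and use (3) with $\eta=1/10$ and the form $\mathcal Q_{X,Y}/(4C_p^2)$. By Lemma A.3 and (6), this map is $\sqrt8\,C_p$-complete.

**Spectral norm.** Fix $\kappa>\pi/2$. Let $[C\ A\ B]^\top$ be the Cayley transform of a free matrix, where $C,A,B$ have $r$ rows and $r,n,m$ columns. Let $\Psi$ be diagonal with entries $(1+z_i^2)/(1+\bar z_i^2)$, for free $z,\bar z$. Set

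$$U=\sqrt{2\kappa}\,B^\top\Psi^{-1},\qquad V=\sqrt{2\kappa}\,\Psi A.$$

For unit vectors $x,y$ we have $4y^\top B^\top DAx\le|By+Ax|^2\le2$. Hence $\|UDV\|\le\kappa$.

Conversely, suppose $N_g(U,V)\le1$. For positive diagonal $\Lambda$, put

$$H(\Lambda)=\begin{bmatrix}U\Lambda U^\top&UV\\V^\top U^\top&V^\top\Lambda^{-1}V\end{bmatrix}.$$

Each $\langle\rho,H(\Lambda)\rangle$ with $\rho\succeq0$ is convex in $\Lambda$, so the minimax theorem gives

$$\inf_\Lambda\|H(\Lambda)\|=\max_{\rho\succeq0,\ \operatorname{Tr}\rho=1}\ 2\sum_i(a_ib_i+c_i),$$

where $a_i=(u_i^\top\rho_{11}u_i)^{1/2}$, $b_i=(v_i^\top\rho_{22}v_i)^{1/2}$ and $c_i=u_i^\top\rho_{12}v_i$.

Multiply the off-diagonal blocks of $\rho$ by $2/\pi$. The result is positive semidefinite, so it is the covariance of a centered Gaussian vector $(y,x)$. Put $\zeta_i=(u_i^\top y)(v_i^\top x)$. Standard Gaussians with correlation $t$ have expected absolute product $\frac2\pi(\sqrt{1-t^2}+t\arcsin t)\ge\frac2\pi$. Thus $\mathbb E|\zeta_i|\ge\frac2\pi a_ib_i$, while $\mathbb E\zeta_i=\frac2\pi c_i$. It follows that

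$$\frac1\pi\sum_i(a_ib_i+c_i)\le\mathbb E\sum_i(\zeta_i)_+=\mathbb E\max_Dy^\top UDVx\le\mathbb E|x||y|\le\frac12.$$

So $\inf_\Lambda\|H(\Lambda)\|\le\pi<2\kappa$. Clipping the entries of $\Lambda$ to $[1/t,t]$ raises $\|H(\Lambda)\|$ by at most $(\|U\|_F^2+\|V\|_F^2)/t$. We can therefore achieve $\|H(\Lambda)\|\le2\kappa$ with $\Lambda$ and $\Lambda^{-1}$ polynomially bounded.

Take $\Psi=\Lambda^{1/2}$, $A=\Psi^{-1}V/\sqrt{2\kappa}$ and $B=\Psi U^\top/\sqrt{2\kappa}$. Then $AA^\top+BB^\top\preceq I$. With $C=(I-AA^\top-BB^\top)^{1/2}$ we have $I+C\succeq I$, so the formula in Lemma A.1 gives a Cayley preimage with no sign changes.

**Efficiency.** The preimages constructed above satisfy condition 3 of Definition 5.1. On a ball of radius $\beta$, every matrix, scalar or operator that we invert has an inverse of norm polynomial in $\beta,m,n$. Non-integer powers of variable quantities are taken only of scalars at least $1$ or matrices at least $I$. Finally, $q=O(\log r)$. Conditions 1 and 2 follow. ∎

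## E Proof of Theorem 5.2: Lower Bounds

**Part I: from hardness to impossibility.** Suppose that a polynomial-time reduction maps satisfiable formulas to rational pairs with $N_g\ge\kappa'$, and unsatisfiable ones to pairs with $N_g\le1$. Suppose also that an efficient $\kappa$-complete family exists, with $\kappa<\kappa'$.

By Weyl's inequality, there is $\delta=2^{-\mathrm{poly}}$ such that moving the pair by $\delta$ changes $N_g$ by less than $\kappa'-\kappa$. For an unsatisfiable formula, rounding a preimage gives a rational point of polynomial length whose image is within $\delta/4$ of the pair. For a satisfiable formula, no image is within $\delta$. Evaluating the map thus verifies a short certificate of unsatisfiability, and $\mathrm{NP}=\mathrm{coNP}$.

It remains to construct gaps. We rescale $U$ by a rational number and pad with zeros to ensure $m,n\ge r$. One can also append a tiny multiple of $I_r$ to $V$, so the gaps persist when every pattern is realized by an input.

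**Part II: Frobenius and spectral norms.** Briët, Regev and Saket (2017) give, for each $\kappa'<\sqrt{\pi/2}$, an NP-hard gap of ratio $\kappa'$ for $\|A\|_{\infty\to2}$. Let $a_i$ be the columns of $A$.

The neurons $(u,v)=(\pm a_i,e_1)$ have $N_g=\|A\|_{\infty\to2}$ in the Frobenius norm. In the spectral norm, the neurons $(\pm a_i,a_j)$, over all $i,j$, have

$$N_g=\max_{|x|=|y|=1}\sum_{i,j}|a_i^\top y|\,|a_j^\top x|=\|A\|_{\infty\to2}^2.$$

This proves both sharp lower bounds.

**Part III: a gap for vectors.**

**Lemma E.1.** *For each $p>2$ there is $0<c<1$ with the following property. For each fixed $t$, a polynomial-time reduction maps a formula to an integer $K$ and a rational matrix $A_t$, with entries in $[-1,1]$ and at most $3^tK$ rows, such that:*

- *if the formula is satisfiable, then for some sign vector $x$, the vector $A_tx$ has $K$ entries $\pm1$ and all others zero;*
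- *otherwise, $\|A_tx\|_p^p\le(1-c)^tK$ and $\|A_tx\|_2^2\le K$ whenever $\|x\|_\infty\le1$.*

*Repeating rows multiplies $K$ by any chosen positive integer without adding columns.*

*Proof.* Consider systems of equations $\pm x_a\pm x_b\pm x_c\pm x_d=0$ in sign variables. For some $c_0>0$, it is NP-hard to distinguish solvable systems from those in which every assignment violates at least a fraction $c_0$. This is the gap form of 2-out-of-4-SAT, as used by Aaronson et al. (2009). It follows from the PCP theorem (Arora et al., 1998) and the gadget reduction to 1-in-3-SAT, with one extra variable for the constant.

Let $\mu$ be the law of a random variable occurrence in a random equation. For an equation $e$, let $y_e\in\mathbb R^4$ list its four signed terms. Let $\hat y_{e,1},\hat y_{e,2},\hat y_{e,3}$ be the inner products of $y_e/4$ with the nonconstant rows of the $4\times4$ Walsh–Hadamard matrix. Define

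$$\Phi_p(x)=\mathbb E_e\sum_{j=1}^3|\hat y_{e,j}|^p,\qquad\Theta_p(x)=\mathbb E_{a,b\sim\mu}\left[\Big|\frac{x_a+x_b}2\Big|^p+\Big|\frac{x_a-x_b}2\Big|^p\right],$$

with $a,b$ independent. Then $F_p=(\Phi_p+\Theta_p)/2$ is a weighted sum of $p$th powers of linear forms, with total weight $5/2$.

By Parseval's identity, $F_2(x)\le\|x\|_{L_2(\mu)}^2$. At a solution, every form takes a value in $\{0,\pm1\}$ and $F_p=1$.

Now take an unsatisfiable instance and a real vector with $\|x\|_{L_p(\mu)}=1$. Put $\omega=\|x-\operatorname{sign}x\|_{L_p(\mu)}$, where $\operatorname{sign}0=1$. Parseval's identity and Jensen's inequality show that the seminorm $\Phi_p^{1/p}$ is at most the $L_p(\mu)$ norm. At a sign vector, a violated equation contributes at most $3/2^p\le3/4$. Hence

$$\Phi_p(x)^{1/p}\le\min\big\{1,\ (1-c_0/4)^{1/p}+\omega\big\}.\tag{7}$$

For real $a,b$, put $s=(|a|+|b|)/2$ and $d=\big||a|-|b|\big|/2\le s$. Since $(s^2+d^2)^{p/2}-s^p$ is nondecreasing in $s$,

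$$\frac{|a|^p+|b|^p}2\ge(s^2+d^2)^{p/2}\ge s^p+d^p+(2^{p/2}-2)d^p.$$

Here $\{s,d\}=\{|a+b|/2,|a-b|/2\}$. The reverse triangle inequality in $L_p(\mu)$ gives $\mathbb E_b\big||x_a|-|x_b|\big|^p\ge\big||x_a|-1\big|^p$. Therefore

$$\Theta_p(x)\le1-2^{-p}(2^{p/2}-2)\,\omega^p.\tag{8}$$

Using (7) for small $\omega$ and (8) otherwise, we obtain $F_p(x)\le(1-c)\|x\|_{L_p(\mu)}^p$ for all $x$, with $c>0$ depending only on $p$ and $c_0$.

Take the $t$th tensor power of the matrix of forms, with product weights. Applying the bounds one tensor factor at a time gives the constant $(1-c)^t$ for exponent $p$, and $1$ for exponent $2$. The tensor power of a solution still gives values in $\{0,\pm1\}$ with weighted sum of magnitudes one. The weights have a common denominator $K$ of polynomial size. Repeat each row $K$ times its weight. ∎

**Part IV: simulation by neurons.**

**Lemma E.2.** *Given a rational $d\times n_0$ matrix $A$ with entries in $[-1,1]$, one can construct $(U,V)$ in polynomial time so that every pattern has*

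$$UDV=\operatorname{diag}(Ax)+\Delta,\qquad\|x\|_\infty\le1,\qquad\|\Delta\|_F\le\sqrt2\,n_0.$$

*Moreover, every sign vector $x$ occurs with $\Delta=0$.*

*Proof.* Construct a polynomial-size multiset $\Omega\subset\{\pm1\}^d$ whose coordinates are uniform and four-wise independent (Alon, Babai and Itai, 1986). For each column $a_i$ and each $w\in\Omega$, use the two neurons

$$(u,v)=\big(\pm\operatorname{diag}(a_i)w/|\Omega|,\ w\big).$$

Let $\delta_i(w)\in\{0,\pm1\}$ be the difference of their pattern entries, and put $x_i=\mathbb E_w\delta_i(w)$. Then

$$UDV=\sum_i\operatorname{diag}(a_i)\,\mathbb E_w\big[\delta_i(w)ww^\top\big].$$

The diagonal part of the $i$th expectation is $x_iI$. The functions $w_aw_b$ with $a<b$ are orthonormal, so Bessel's inequality bounds its off-diagonal part by $\sqrt2$ in Frobenius norm. That part vanishes when $\delta_i$ is constant. ∎

The error bound does not depend on the number of rows, so repeating rows makes it negligible.

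**Part V: the cases $2<p<\infty$ and $0<\alpha<1/2$.** Take $p=1/\alpha$ in the second case, so that $g_S\le\|\cdot\|_{S_p}$. Given $\epsilon>0$, choose $t$ with $(1-c)^{t/p}\le\epsilon$. Repeat the rows of $A_t$ until $\sqrt2\,n_0\le\epsilon K^{1/p}$, and apply Lemma E.2.

For either gauge, a satisfiable formula gives $N_g\ge K^{1/p}$, and an unsatisfiable one gives $N_g\le2\epsilon K^{1/p}$. The reduction is polynomial for each fixed $\epsilon$, so Part I gives $\kappa^*=\infty$.

**Part VI: the endpoint $\alpha=1/2$.** Use Lemma E.1 with $p=4$ and fix an integer $L$. Choose $t_1<\dots<t_L$ growing fast enough that the intervals

$$I_l=\big(3^{-t_l}/L,\ L(1-c)^{t_l}\big)$$

are disjoint. Let $A$ be block diagonal with blocks $A_{t_l}$, and let $n_0$ be its number of columns. Repeat rows so that all blocks have the same $K\ge n_0^2$, and apply Lemma E.2.

For a satisfiable formula, some Jacobian has $LK$ singular values equal to one. Thus $N_g\ge\sqrt{LK}$.

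For an unsatisfiable formula, fix $x$ with $\|x\|_\infty\le1$. Let $n_l(s)$ count the entries of block $l$ of $Ax$ that have magnitude at least $s>0$. The row count and the two norm bounds of Lemma E.1 give

$$\frac{s^2n_l(s)}K\le\min\big\{3^{t_l}s^2,\ 1,\ (1-c)^{t_l}s^{-2}\big\}.$$

The right side is at most $1/L$ unless $s^2\in I_l$, which happens for at most one $l$. Hence $s^2\sum_ln_l(s)\le2K$, and so $\sigma_j(\operatorname{diag}(Ax))\le\sqrt{2K/j}$.

The same bound holds for $\Delta$, because $\|\Delta\|_F^2\le2K$. Weyl's inequality gives

$$\sigma_j(UDV)\le2\sqrt{2K/\lceil j/2\rceil}\le4\sqrt{K/j}.$$

Therefore $N_g\le4\sqrt K$. The gap $\sqrt L/4$ is arbitrarily large, and Part I completes the proof. ∎
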